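# Deterministic Sparse Passive-Aggressive Learning and the Exact Cost of a Sparse Averaged Classifier

Claude

*Autonomous unpublished manuscript*

The averaged classifier of an online kernel method contains every support vector that the method has ever used. Sparse Passive-Aggressive (SPA) learning limits this total by random sampling, so its size bound and its mistake bound hold in expectation, on a stream fixed in advance. We ask what can be guaranteed with certainty on every stream, and we determine the answer together with its leading constant. A simple deterministic rule attains the SPA mistake bound with the squared norm of the competitor multiplied by four, and no deterministic learner can replace four by a smaller number. With $B$ support vectors in total over $T$ rounds, $1\ll B\ll T$, the minimax regret against competitors of norm $U$ is $(1+o(1))\,T\min\{1,2U/\sqrt B\}$. If the mistakes must stay below $C$ times the competitor's hinge loss plus a constant, the optimal total grows as $\ln T$, with a coefficient asymptotic to $\Gamma(C)U^2$ for large $U$. The function $\Gamma$ is explicit and changes form at $C=2$, where it equals $8$. This coefficient is attainable with polylogarithmic working memory, and for several kernels at once.

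CCS Concepts: • **Theory of computation → Online learning theory**

Additional Key Words and Phrases: Support vector budget, mistake bounds, derandomization, minimax constants

## 1 INTRODUCTION

The cost of evaluating a kernel classifier is governed by its number of Support Vectors (SVs). Budget algorithms such as the Randomized Budget Perceptron [1], the Forgetron [5], and Ahpatron [11] keep this number small by discarding old SVs. Lu, Sahoo, Zhao, and Hoi [12] pointed out that discarding does not help when the output is the average of all the online classifiers, because the discarded SVs reappear in the average. The relevant count is then the number of examples that have *ever* been SVs, which we call the *total support*.

Their SPA algorithm controls the total support by admitting each example with probability at most $1/r$. Over $T$ rounds it keeps at most $T/r$ SVs in expectation and makes at most $2L_T(u)+r\|u\|^2$ mistakes in expectation, where $L_T(u)$ is the hinge loss of a competitor $u$. This guarantee raises two questions.

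First, what do the coin flips buy? The analysis fixes both the stream and the competitor before any coin is flipped. It does not cover a stream that reacts to the deployed classifier, whereas the classical Perceptron bound does.

Second, how small can the total support be? If the additive term $r\|u\|^2$ is to stay bounded, the SPA guarantee allows a number of SVs linear in $T$.

This article answers both questions for guarantees that hold on every stream. Define

$$
\Gamma(C)=\begin{cases}\dfrac{2C^2}{(C-1)^2}, & 1<C\le 2,\\[2ex] \dfrac{8}{1+2\ln (C/2)}, & C\ge 2.\end{cases}\tag{1}
$$

We prove the following.

1. A deterministic algorithm keeps at most $T/r$ SVs in total and makes at most $2L_T(u)+4r\|u\|^2$ mistakes. The constant $4$ is optimal. In this form of the bound, removing the randomness has the same effect as halving the margin.
2. With total support $B$, the minimax regret is asymptotically $T\min\{1,2U/\sqrt B\}$, both for mistakes and for the hinge loss.
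3. To make at most $C$ times the hinge loss plus a constant, a total support of order $\ln T$ is necessary and sufficient. The best coefficient of $\ln T$ lies between $\Gamma(C)U(U-2)$ and $\Gamma(C)(U+O_C(\ln U))^2$. For $C\le2$ it is at most $\Gamma(C)U^2$.

The upper bounds hold for every normalized kernel. The lower bounds use the linear kernel in high dimension. They apply even to learners that remember the whole stream, pick SVs from any earlier round, and refit all coefficients in every round.

Section 2 discusses earlier work. Section 3 describes the model and the basic algorithm. Section 4 gives a second algorithm that covers $C>2$, small memory, and multiple kernels. Section 5 proves the upper and lower bounds, Section 6 compares them with existing guarantees, and Section 7 concludes.

## 2 RELATED WORK

Three lines of research bear on our question.

### 2.1 Online Learning on a Budget

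Most budget algorithms bound the support of each individual classifier [1, 5, 11, 17]. Among deterministic ones, Ahpatron [11] makes $L_T(u)+O(UL_T(u)/\sqrt B+U\sqrt B)$ mistakes with $B\gtrsim U^2$ simultaneous SVs. It admits a new SV at every mistake, so its total support can be linear in $T$. The Projectron [14] never discards an SV, but its support size depends on the kernel and the input domain.

The standard lower bound, due to Dekel, Shalev-Shwartz, and Singer [5], repeats $B+1$ orthonormal examples and forces regret $T\min\{1,U/\sqrt{B+1}\}$. Li and Liao give worst-case and data-dependent trade-offs with the same $1/\sqrt B$ order [9, 10]. We show that, for the total support, orthonormal examples understate the required budget by a factor of four.

### 2.2 Sparse Output Classifiers

Dekel and Singer [6] studied online-to-batch conversions with small outputs. Zhang et al. [16] obtained a sparse averaged classifier for smooth losses by random sampling, and SPA [12] treats the hinge loss.

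In the batch setting, Cotter, Shalev-Shwartz, and Srebro [3] showed that order $U^2$ SVs are necessary and sufficient to match the usual error guarantee of a support vector machine. They approximate a dense predictor by a sparse one, updating where the sparse one lags behind. Algorithm 1 applies this idea to a moving target, using the Passive-Aggressive (PA) regression step [4]. A logarithmic overhead for irrevocable selection is also known in online row sampling [2].

### 2.3 Deterministic Sampling

Algorithm 2 combines three standard tools: projected Perceptron updates [14], merge-and-reduce summaries [8, 13], and derandomization by an exponential potential [15]. To our knowledge, the new ingredients here are the energy that yields the factor four and the hard stream that matches it.

## 3 DETERMINISTIC SPARSE PASSIVE-AGGRESSIVE LEARNING

We first fix the model and then present the basic algorithm.

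### 3.1 Problem Setting and Preliminaries

Let $\kappa$ be a kernel with $\kappa(\mathbf x,\mathbf x)=1$ and reproducing kernel Hilbert space $\mathcal H_\kappa$. For an example $(\mathbf x_t,y_t)$ with $y_t\in\{-1,+1\}$, let $z_t=y_t\kappa(\mathbf x_t,\cdot)$, which is a unit vector. Write

$$
\ell_t(u)=[1-\langle u,z_t\rangle]_+,\qquad L_T(u)=\sum_{t=1}^T\ell_t(u),\qquad L_T^U=\min_{\|u\|\le U}L_T(u).
$$

Before round $t$, a *learner* chooses a set $I_t\subseteq\{1,\dots,t-1\}$ and a classifier $f_t\in\operatorname{span}\{z_s:s\in I_t\}$. Both may be arbitrary deterministic functions of the first $t-1$ examples. Round $t$ is a mistake if $\langle f_t,z_t\rangle\le0$, and $M_T$ counts the mistakes up to round $T$. The total support is

$$
N_T=|I_1\cup\dots\cup I_T|.
$$

Thus $N_T$ kernel evaluations suffice to compute the average of $f_1,\dots,f_T$ at a point, or their majority vote. As in [12], mistake bounds refer to the online classifiers $f_t$.

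A learner is *$(C,U)$-competitive with offset $A\ge0$* if $M_t\le CL_t^U+A$ for all $t$ and all streams.

For comparison, set $r=\beta/\alpha=1/\eta$ in Theorems 5.1 and 5.2 of [12]. Their proofs give, for every fixed stream and fixed $u$,

$$
\mathbb E[M_T]\le 2L_T(u)+r\|u\|^2,\qquad \mathbb E[N_T]\le T/r.\tag{2}
$$

### 3.2 The Deterministic SPA Algorithm

Algorithm 1 maintains the dense sum $S$ of the examples on which it updates, together with a sparse approximation $h$. Only $h$ is used for prediction. An example becomes an SV when $h$ lags far behind $S$ on that example. The algorithm then takes the PA step

$$
\arg\min_{h'}\{\|h'-h\|:\ h'(\mathbf x_t)=S(\mathbf x_t)\}=h+\langle S-h,z_t\rangle z_t .
$$

The number $1/r_i$ plays the role of the sampling probability at the $i$th update.

**ALGORITHM 1:** Deterministic SPA

> **Input:** a sequence $\tfrac12\le r_1\le r_2\le\cdots$ and a scale $\eta>0$.
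> **Initialize:** $S=h=0$ and $i=0$.
> **For** $t=1,2,\dots$:
> 1. Predict with $f_t=\eta h$ and receive $y_t$.
> 2. If $\langle f_t,z_t\rangle>0$, go to the next round.
> 3. Set $i\leftarrow i+1$ and $S\leftarrow S+z_t$, then compute $d=\langle S-h,z_t\rangle$.
> 4. If $d\ge2r_i$, set $h\leftarrow h+d\,z_t$.

The *aggressive variant* replaces the test in Step 2 by $\ell_t(f_t)=0$. The scale $\eta$ matters only for this variant.

## 4 SMALL MEMORY AND MULTIPLE KERNELS

Algorithm 1 will turn out to be asymptotically optimal for $C\le2$. However, it holds the dense sum during training, and its bound is not optimal for $C>2$. The algorithm of this section removes both limitations.

### 4.1 Problem Setting and Preliminaries

Let $\kappa_1,\dots,\kappa_m$ be normalized kernels, and write $z_t^k=y_t\kappa_k(\mathbf x_t,\cdot)$. A classifier may now be any linear combination of the functions $z_s^k$ with $s\in I_t$ and $k\le m$. The total support still counts distinct examples, each of which carries $m$ coefficients. The case $m=1$ is the model of Section 3.

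Both the algorithm and the lower bound use the profile

$$
\omega(s)=\min\{1,\xi e^{-s}\},\qquad \xi=\begin{cases}2(1-1/C),&1<C\le2,\\ C/2,&C\ge2.\end{cases}
$$

Writing $\Gamma=\Gamma(C)$, direct integration in the two cases gives

$$
\int_0^\infty\omega^2=\frac4\Gamma,\qquad \int_0^\infty e^{-s}\bigl(1-\omega(s)\bigr)\,ds=\frac1C,\qquad \int_0^\infty\omega=\frac4\Gamma+\frac\xi C.\tag{3}
$$

Given $\lambda>0$, put $\omega_l=\omega(\lambda l)$ for $l=0,1,\dots$. Since $\omega$ is nonincreasing,

$$
\sum_{l\ge0}\omega_l^2\le1+\frac4{\Gamma\lambda}.\tag{4}
$$

We also need a standard streaming summary [8, 13].

**Proposition 1.** *Given $n\ge2$ and $0<\varepsilon<1$, one deterministic pass over $n$ examples, holding $O(m\varepsilon^{-2}\log^3n)$ of them, produces a distribution $\pi$ on the held examples such that $\|\mathbb E_\pi z^k-\frac1n\sum_tz_t^k\|\le\varepsilon$ for every $k$.*

*Proof.* Work in the direct sum of the $m$ spaces, where each example has norm $\sqrt m$. Let $s=\lceil m\varepsilon^{-2}\log_2^2n\rceil$. Keep a buffer for each level $p\ge0$, whose members have weight $2^p$. New examples enter level $0$.

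When a buffer reaches size $2s$, pair its members, promote one of each pair to the next level, and drop the other. Choose so that each difference "promoted minus dropped" has nonpositive inner product with the sum of the preceding differences. These differences then sum to a vector of norm at most $2\sqrt{ms}$.

The total weight is preserved, and the weighted sum changes by at most $2^{p+1}\sqrt{ms}$. Level $p$ is halved at most $n/(2^{p+1}s)$ times, so it changes the mean by at most $\sqrt{m/s}$. At most $\log_2n$ levels are ever halved. Take $\pi$ to be the final weights divided by $n$. □

### 4.2 The Block Selection Algorithm

Given $C>1$ and $U\ge2$, choose $\hat U\ge2+2\xi$ such that, with

$$
\lambda=\frac1{\Gamma\hat U^2},\qquad D=\Bigl\lceil\frac1\lambda\ln\frac1\lambda\Bigr\rceil,\qquad \Lambda=1+\ln(mD),
$$

we have

$$
\hat U\ge U+2\Lambda+2+2\xi.\tag{5}
$$

Since $\Lambda=O_C(\ln(m\hat U))$, we can take $\hat U=U+O_C(\ln(mU))$. Also $4/\Gamma\le\int\omega\le\xi$ and $\hat U^2\ge16\xi$, so $\lambda\le1/64$. The remaining parameters are

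$$
w=2\hat U+1,\qquad\rho=\frac1{32w},\qquad\varepsilon=\frac1{4D^2},\qquad n_0=\frac m{\varepsilon^2},\qquad n_j=\lceil n_0e^{\lambda j}\rceil .
$$

The algorithm divides its mistakes into consecutive blocks of sizes $n_1,n_2,\dots$ and selects one SV from each completed block. Let $V_j^k\subseteq\mathcal H_{\kappa_k}$ be the span of the first $j$ selected examples, and let $P_j^k$ be the orthogonal projection onto it. Let $\pi_j$ be the summary of block $j$ from Proposition 1, with means $\mu_j^k=\mathbb E_{\pi_j}z^k$. Put $\mu_j^k=0$ for $j\le0$.

The selection aims to keep a weighted sum of every $D$ consecutive block means short. For $0\le l\le D$, define

$$
F_{j,l}^k=\sum_{p=l}^{D-1}\omega_p\,\mu^k_{j+l-p},\qquad E_{j,l}^k=\|F_{j,l}^k\|^2+\operatorname{dist}(F_{j,l}^k,V_j^k)^2 .
$$

Here $F_{j,l}^k$ is the part, known after block $j$, of the sum that ends at block $j+l$. We call $E_{j,l}^k$ its energy. Finally, let

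$$
b_l=\sum_{p=l}^{D-1}\Bigl(4(1+64\rho)\omega_p^2+\frac{1+1/\rho}D\Bigr),\qquad \Phi_j=\sum_{k=1}^m\sum_{l=0}^{D-1}e^{\rho(E_{j,l}^k-b_l)} .
$$

**ALGORITHM 2:** Block Selection

> **For** $j=1,2,\dots$:
> 1. Set $h^k=0$ for all $k$, and start a new summary.
> 2. Until $n_j$ further mistakes have occurred, predict with $\sum_kh^k$. At each mistake, pass the example to the summary and set $h^k\leftarrow h^k+P_{j-1}^kz_t^k$ for all $k$.
> 3. Select as the $j$th SV an example in the support of $\pi_j$ that minimizes $\Phi_j$.
> 4. Retain only the SVs and the last $D$ summaries.

## 5 THEORETICAL ANALYSIS

We analyze Algorithm 1, then prove the lower bounds, and finally analyze Algorithm 2.

**Lemma 5.1.** *Consider either variant of Algorithm 1 after $n$ executions of Step 3. Let $z_{(i)}$ be the example in the $i$th execution, and $h_{(i)}$ the value of $h$ just before it. Then at most $\sum_{i\le n}1/r_i$ SVs have been admitted, and*

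$$
\|S\|^2\le4\sum_{i\le n}r_i+2\sum_{i\le n}\langle h_{(i)},z_{(i)}\rangle .
$$

*Proof.* Let $R=S-h$. Fix $i$, put $\theta=2r_i\ge1$, and let $Z\in\{0,1\}$ indicate that $d\ge\theta$. In terms of the old value of $R$, we have $d=\langle R,z_{(i)}\rangle+1$. Therefore the update changes the squared norms by

$$
\Delta\|S\|^2=2d-1+2\langle h_{(i)},z_{(i)}\rangle,\qquad\Delta\|R\|^2=2d-1-Zd^2 .
$$

Since $2d-d^2$ decreases on $[1,\infty)$, we have $\Delta\|R\|^2\le2\theta-Z\theta^2$ for both values of $Z$. The thresholds are nondecreasing, so the nonnegative quantity $\|R\|^2/\theta^2$ grows by at most $1/r_i-Z$. Summing over $i$ proves the first claim.

Next, let $\nu=1/(2\theta-1)$, which is nonincreasing in $i$. Apart from the term $2\langle h_{(i)},z_{(i)}\rangle$, the quantity $\|S\|^2+\nu\|R\|^2$ grows by at most

$$
(1+\nu)(2d-1)-\nu Zd^2 .
$$

If $Z=0$, this is at most $(1+\nu)(2\theta-1)=2\theta$. If $Z=1$, it is a concave quadratic in $d$, whose maximum is attained at $d=2\theta$ and also equals $2\theta$. Since $2\theta=4r_i$, summing proves the second claim. □

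**Theorem 5.2.** *On every stream, for every $T$ and every $u\in\mathcal H_\kappa$, Algorithm 1 satisfies*

$$
N_T\le\sum_{i\le M_T}\frac1{r_i},\qquad M_T\le L_T(u)+2\|u\|\Bigl(\sum_{i\le M_T}r_i\Bigr)^{1/2}.\tag{6}
$$

*In particular:*

*(a) If $r_i=r$, then $N_T\le M_T/r$ and $M_T\le2L_T(u)+4r\|u\|^2$.*

*(b) Let $C>1$, $\gamma=2C^2U^2/(C-1)^2$, and $a\ge\gamma$. If $r_i=(i+a)/\gamma$, then*

$$
N_T\le\gamma\ln(1+M_T/a),\qquad M_T\le CL_T^U+(C-1)\bigl(a+\tfrac12\bigr).
$$

*Proof.* Updates occur only at mistakes, so the inner products in Lemma 5.1 are nonpositive. Summing $1-\ell_t(u)\le\langle u,z_t\rangle$ over the mistakes gives $M_T-L_T(u)\le\|u\|\,\|S\|$, which proves (6).

For (a), use $2\|u\|\sqrt{rM_T}\le M_T/2+2r\|u\|^2$.

For (b), bound the first sum in (6) by an integral. The second sum is at most $(M_T+a+\frac12)^2/(2\gamma)$, so

$$
M_T\le L_T^U+(1-1/C)\bigl(M_T+a+\tfrac12\bigr).
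$$

Solving for $M_T$ gives the claim. □

*Remark.* Part (a) is a deterministic version of (2) with an extra factor of four. Taking $C=2$ and $a=\gamma$ in part (b) gives $M_T\le2L_T^U+8U^2+\frac12$ with at most $8U^2\ln(1+M_T/(8U^2))$ SVs in total.

We next build a stream on which the factor four is unavoidable. Each example consists of a fresh direction and a small shared component. Whenever the learner adds an SV, the shared direction rotates slightly so as to stay orthogonal to all SVs. A competitor can then achieve full margin on every unselected example while spending only about half that margin on each selected one.

**Lemma 5.3.** *Let $\kappa$ be the linear kernel on the unit sphere of $\ell^2$, and let $W>1$. For every learner there is a stream with $f_t(\mathbf x_t)=0$ for all $t$ that has the following property. Fix any $T$, write $N=N_T$, and take any numbers*

$$
0\le v_0\le\dots\le v_N\le1\quad\text{with}\quad\sum_{j<N}v_j^2\le W^2 .
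$$

*Then some $u$ with $\|u\|\le W/2+1$ satisfies $\langle u,z_t\rangle\ge0$ for all $t\le T$, and $\langle u,z_t\rangle\ge v_{N_t}$ for all $t\le T$ outside $I_1\cup\dots\cup I_T$.*

*Proof.* Let $e_0,g_1,g_2,\dots$ be orthonormal. Define $\varphi\in(0,\pi/2)$ by $\tan^2(\varphi/2)=1/W$. List the SV indices $s_1,s_2,\dots$ in order of first use, breaking ties arbitrarily.

*The stream.* As the SVs appear, we construct vectors $q_i,e_i$ and angles $\varphi_i\in(0,\varphi]$ with three properties:

- (i) $q_1,\dots,q_i,e_i$ is an orthonormal basis of $\operatorname{span}\{e_0,g_{s_1},\dots,g_{s_i}\}$;
- (ii) $e_{i-1}=\sin\varphi_i\,q_i+\cos\varphi_i\,e_i$;
- (iii) $z_{s_i}$ is a nonnegative combination of $q_1,\dots,q_i$.

In round $t$ the set $I_t$ is already determined, and we present

$$
z_t=\sin\varphi\;e_{N_t}+\cos\varphi\;g_t,
$$

with $y_t=-1$ and $\mathbf x_t=-z_t$. By (i) and (iii), this is a unit vector orthogonal to every SV used so far. Hence $f_t(\mathbf x_t)=0$.

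To continue the construction, let $s=s_{i+1}$ and $j=N_s$, so that $j\le i$. Iterating (ii) expresses $e_j$ as a nonnegative combination of $q_{j+1},\dots,q_i$ plus $\beta e_i$, where $0<\beta\le1$. Therefore $z_s$ is a nonnegative combination of $q_1,\dots,q_i$ plus the vector $\beta\sin\varphi\,e_i+\cos\varphi\,g_s$. Define $\varphi_{i+1}$ by $\tan\varphi_{i+1}=\beta\tan\varphi$, and put

$$
q_{i+1}=\sin\varphi_{i+1}\,e_i+\cos\varphi_{i+1}\,g_s,\qquad e_{i+1}=\cos\varphi_{i+1}\,e_i-\sin\varphi_{i+1}\,g_s .
$$

Then (i)–(iii) hold for $i+1$.

*The competitor.* Define

$$
u=\frac1{\sin\varphi}\Bigl(\sum_{j=1}^N\tan\frac{\varphi_j}2\;v_{j-1}\,q_j+v_N\,e_N\Bigr),\qquad\tilde v_j=\sin\varphi\,\langle u,e_j\rangle .
$$

We have $\tilde v_N=v_N$. Property (ii) and the identity $\sin x\tan(x/2)=1-\cos x$ give

$$
\tilde v_{j-1}=(1-\cos\varphi_j)\,v_{j-1}+\cos\varphi_j\,\tilde v_j .
$$

As $v$ is nondecreasing, backward induction yields $\tilde v_j\ge v_j$ for all $j$.

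If $t\le T$ is not among $s_1,\dots,s_N$, then $g_t\perp u$, so $\langle u,z_t\rangle=\tilde v_{N_t}\ge v_{N_t}$. Otherwise $\langle u,z_t\rangle\ge0$ by (iii). Finally, $1/\sin^2\varphi=W(1+1/W)^2/4$, so

$$
\|u\|^2\le\frac{W+1}{\sin^2\varphi}=\frac{W^2}4\Bigl(1+\frac1W\Bigr)^3\le\Bigl(\frac W2+1\Bigr)^2 .
$$

The last step uses $(1+x)^{3/2}\le1+2x$ on $[0,1]$. □

*Remark.* The first $T$ rounds need only $T+1$ dimensions. Since all labels are $-1$, every round is also a mistake under the convention $\operatorname{sign}(0)=+1$. The construction works against each realization of a randomized learner, provided that the stream may depend on the current SVs. This does not contradict (2), where the stream and the competitor are fixed in advance.

**Theorem 5.4.** *Let $2\le B\le T$ and $U>0$. Let $\mathcal R$ be the minimax value of $M_T-L_T^U$ over learners that always satisfy $N_T\le B$, for the worst normalized kernel. Then*

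$$
\min\Bigl\{1,\frac{2U}{\sqrt B+2}\Bigr\}(T-B)\ \le\ \mathcal R\ \le\ \min\Bigl\{1,\frac{2U}{\sqrt B}\Bigr\}T .
$$

*The same bounds hold with $\sum_t\ell_t(f_t)$ in place of $M_T$. Moreover, suppose that for some constants $C,K\ge0$ and all $2\le B\le T$, a learner with $N_T\le B$ guarantees $M_T\le CL_T(u)+K(T/B)\|u\|^2$ for all $u$ under the linear kernel. Then $K\ge4$.*

*Proof.* The zero classifier gives the upper bound $T$. For mistakes, (6) with $r_i=r=T/B$ gives $2UT/\sqrt B$.

For the hinge loss, run the aggressive variant with the same $r$. Rounds without an update have zero loss. For $\|u\|\le U$, Lemma 5.1 therefore gives $N_T\le B$ and

$$
\sum_t\ell_t(f_t)-L_T(u)\le\langle u,S\rangle-\eta\sum_i\langle h_{(i)},z_{(i)}\rangle\le U\|S\|-\frac\eta2\|S\|^2+2\eta rT\le\frac{U^2}{2\eta}+2\eta rT .
$$

At $\eta=U/(2\sqrt{rT})$ the right side equals $2UT/\sqrt B$.

For the lower bound, apply Lemma 5.3 with $W=\sqrt B$ and all $v_j=1$. The learner has $T$ mistakes and total hinge loss $T$. The competitor $u$ has norm at most $(\sqrt B+2)/2$. Its margin is at least $1$ in at least $T-B$ rounds and is nonnegative in the others. Multiplying $u$ by $\min\{1,2U/(\sqrt B+2)\}$ gives the stated bound.

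The unscaled $u$ has $L_T(u)\le B$, so the last hypothesis implies

$$
T\le CB+KT\,\frac{(\sqrt B+2)^2}{4B}.
$$

Divide by $T$, let $T\to\infty$, and then let $B\to\infty$. □

*Remark.* There is thus a threshold at $B\approx4U^2$. If $\sqrt B\le2U-2$, the learner can be made to err in every round while a competitor of norm at most $U$ has total loss at most $B$, however long the stream is. On exactly separable data, by contrast, the Perceptron uses at most $U^2$ SVs.

**Theorem 5.5.** *Let $C>1$ and $U>2$. There is $c=c(C,U)>0$ with the following property. For the linear kernel, every $(C,U)$-competitive learner with offset $A$ has a stream on which, for all $T$,*

$$
N_T\ge\Gamma(C)\,U(U-2)\,\ln\frac{cT}{A+1}.
$$

*Proof.* Put $W=2U-2$ and $\lambda=1/(\Gamma U(U-2))$. By (4), $\sum_l\omega_l^2\le1+4U(U-2)\le W^2$. Run the stream of Lemma 5.3 and fix $T$. Let $t_i$ be the number of rounds $t\le T$ with $N_t\le i$. These rounds form an initial segment of the stream.

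Define $p_0=1-\omega_0$ and $p_l=\omega_{l-1}-\omega_l$ for $l\ge1$. These numbers are nonnegative, and $1-\omega_l=p_0+\dots+p_l$. Apply Lemma 5.3 at horizon $t_i$ with $v_j=\omega_{i-j}$. At most $i$ rounds are SVs, and each costs the competitor at most $1$. Hence

$$
L^U_{t_i}\le i+\sum_{t\le t_i}(1-\omega_{i-N_t})=i+\sum_{l=0}^ip_l\,t_{i-l}.
$$

Every round is a mistake, so competitiveness gives

$$
t_i\le A+Ci+C\sum_{l=0}^ip_l\,t_{i-l},\tag{7}
$$

which also holds trivially when $t_i=0$.

The profile $\omega$ is nonincreasing and eventually strictly decreasing. By (3),

$$
\sum_{l\ge0}p_le^{-\lambda l}=\int_0^\infty e^{-s}\bigl(1-\omega_{\lfloor s/\lambda\rfloor}\bigr)\,ds<\int_0^\infty e^{-s}\bigl(1-\omega(s)\bigr)\,ds=\frac1C .
$$

Write the left side as $(1-\delta)/C$, where $\delta=\delta(C,U)>0$, and let $Q=\max_it_ie^{-\lambda i}$. Multiplying (7) by $e^{-\lambda i}$ and maximizing over $i$ gives $Q\le A+C/\lambda+(1-\delta)Q$. Consequently

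$$
T=t_{N_T}\le Qe^{\lambda N_T}\le\frac{A+C/\lambda}\delta\,e^{\lambda N_T}.
$$

Taking logarithms proves the theorem. □

*Remark.* For $C\le2$, the coefficient in Theorem 5.2(b) is $\Gamma(C)U^2$, so the two bounds agree up to the factor $1-2/U$.

It remains to match Theorem 5.5 for $C>2$. This requires a moment inequality.

**Lemma 5.6.** *Let $\rho>0$ and $0\le c\le1$. If a finitely supported random variable satisfies $X\le1/(8\rho)$, then*

$$
\mathbb E\exp\bigl(\rho(4c\,\mathbb EX-X^2)\bigr)\le\exp\bigl(4\rho(1+64\rho)c^2\bigr).
$$

*Proof.* Since $e^{-y}\le1-y/(1+y)$ for $y\ge0$, we have

$$
\mathbb Ee^{-\rho X^2}\le\exp\Bigl(-\rho\,\mathbb E\frac{X^2}{1+\rho X^2}\Bigr).
$$

It therefore suffices to show that $4cx-x^2/(1+\rho x^2)\le4(1+64\rho)c^2$ for $x\le1/(8\rho)$. This is clear for $x\le0$. For $0<x\le8$, replace the denominator by $1+64\rho$ and maximize over $x$. For $8<x\le1/(8\rho)$, we have $x^2/(1+\rho x^2)=x/(1/x+\rho x)\ge4x$. □

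**Lemma 5.7.** *Let $\bar z_j^k$ be the mean of $z_t^k$ over block $j$ of Algorithm 2. For every completed block $j\ge D$ and every $k$,*

$$
\Bigl\|\sum_{l=0}^{D-1}\omega_l\,\bar z^k_{j-l}\Bigr\|\le4\hat U+5+8\Lambda .
$$

*Proof.* At a mistake in block $j$, we have $\sum_k\langle h^k,P^k_{j-1}z_t^k\rangle=y_tf_t(\mathbf x_t)\le0$. Thus $\sum_k\|h^k\|^2$ grows by at most $m$. At the end of the block $h^k=n_jP^k_{j-1}\bar z_j^k$, so

$$
\|P^k_{j-1}\bar z_j^k\|\le\sqrt{m/n_j}\le\varepsilon,\qquad\text{and hence}\qquad\|P^k_{j-1}\mu_j^k\|\le2\varepsilon.\tag{8}
$$

We prove by induction that $\Phi_j\le mD$. This holds for $j=0$, where all energies vanish. By (4), $\sum_l\omega_l^2\le1+4\hat U^2\le w^2$. So whenever $\Phi_j\le mD$, all $k$ and $l$ satisfy

$$
\|F^k_{j,l}\|^2\le E^k_{j,l}\le b_0+\frac{\ln(mD)}\rho\le4w^2+8w+1+32w\Lambda\le(2w+2+8\Lambda)^2.\tag{9}
$$

Assume that $\Phi_{j-1}\le mD$. Fix $k$ and $l<D$, and abbreviate

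$$
P=P^k_{j-1},\quad\mu=\mu_j^k,\quad F=F^k_{j-1,l+1},\quad F'=F^k_{j,l}=F+\omega_l\mu,\quad R=F'-PF' .
$$

Suppose that the new SV $z$ were drawn from $\pi_j$, and let $X=\langle R,z^k\rangle$. Then $\mathbb EX=\langle R,\mu\rangle$. By (9) for $j-1$, together with (5),

$$
X\le\|F\|+1\le2w+3+8\Lambda\le4w=\frac1{8\rho}.
$$

We use the inequality $\|x+y\|^2\le\|x\|^2+2\langle x+y,y\rangle$ twice. With (8) and $\|F'\|\le D$, it gives

$$
\|PF'\|^2\le\|PF\|^2+4D\varepsilon=\|PF\|^2+\frac1D,\qquad\|R\|^2\le\|F-PF\|^2+2\omega_l\,\mathbb EX .
$$

After $z$ is added, $\operatorname{dist}(F',V_j^k)^2\le\|R-Xz^k\|^2=\|R\|^2-X^2$. Since $E^k_{j-1,l+1}=\|PF\|^2+2\|F-PF\|^2$, we obtain

$$
E^k_{j,l}\le\|PF'\|^2+2\|R\|^2-X^2\le E^k_{j-1,l+1}+\frac1D+4\omega_l\,\mathbb EX-X^2 .
$$

Lemma 5.6 and the definition of $b_l$ now yield

$$
\mathbb E\,e^{\rho(E^k_{j,l}-b_l)}\le e^{-1/D}\,e^{\rho(E^k_{j-1,l+1}-b_{l+1})}.
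$$

Sum over $k$ and $l$, noting that $E^k_{j-1,D}=b_D=0$. This gives

$$
\mathbb E\Phi_j\le e^{-1/D}(\Phi_{j-1}+m)\le e^{-1/D}m(D+1)\le mD .
$$

The minimizer chosen in Step 3 does at least as well as a random draw, which completes the induction.

Finally, apply (9) with $l=0$. Replacing each summary mean by the true block mean changes $F^k_{j,0}$ by at most $D\varepsilon\le1$, and $2w+3+8\Lambda=4\hat U+5+8\Lambda$. □

**Theorem 5.8.** *Let $C>1$, $U\ge2$, and $m\ge1$. On every stream, for all $T$, all $k\le m$, and all $u\in\mathcal H_{\kappa_k}$ with $\|u\|\le U$, Algorithm 2 satisfies*

$$
M_T\le CL_T(u)+\frac{2n_0}{\lambda^2},\qquad N_T\le\Gamma(C)\bigl(U+O_C(\ln(mU))\bigr)^2\ln(1+M_T).
$$

*For fixed $C$, the offset is polynomial in $m$ and $U$, and the number of examples held in memory is polynomial in $m$, $U$, and $\ln T$.*

*Proof.* Suppose that exactly $j$ blocks are complete after round $T$. Then $N_T\le j$ and $1+M_T\ge e^{\lambda j}$, which proves the bound on $N_T$. The memory claim follows from this bound and Proposition 1.

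Since $n_0\lambda\ge1$, we have $n_i\le n_0e^{\lambda(i+1)}$. Therefore

$$
M_T\le\sum_{i=1}^{j+1}n_i\le\frac{n_0e^{\lambda(j+3)}}\lambda.\tag{10}
$$

If $j<D$, the right side is at most $n_0e^{3\lambda}/\lambda^2\le2n_0/\lambda^2$, as required.

Now let $j\ge D$, and put $\sigma=n_0e^{\lambda j}/\xi$. Then $\sigma\omega_l\le n_{j-l}$ for all $l<D$. Weight each hinge loss in block $j-l$ by $\sigma\omega_l/n_{j-l}\le1$. Lemma 5.7 gives

$$
L_T(u)\ge\sigma\sum_{l<D}\omega_l\bigl(1-\langle u,\bar z^k_{j-l}\rangle\bigr)\ge\sigma\Bigl(\sum_{l<D}\omega_l-U(4\hat U+5+8\Lambda)\Bigr).
$$

By (3) and $e^{-\lambda D}\le\lambda$,

$$
\sum_{l<D}\omega_l\ge\frac1\lambda\int_0^{\lambda D}\omega\ge4\hat U^2+\frac\xi{C\lambda}-\xi .
$$

By (5), $4\hat U(\hat U-U)\ge U(5+8\Lambda)+8\xi$. Combining these inequalities,

$$
CL_T(u)\ge\sigma\xi\Bigl(\frac1\lambda+7\Bigr)=\frac{n_0e^{\lambda j}}\lambda(1+7\lambda).
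$$

Since $\lambda\le1/64$, we have $1+7\lambda\ge e^{3\lambda}$. Hence $CL_T(u)\ge M_T$ by (10). □

*Remark.* Let $\gamma^*(C,U)$ be the infimum of those $\gamma$ for which every normalized kernel has a $(C,U)$-competitive learner with finite offset and $N_T\le\gamma\ln T+O(1)$ on all streams. Theorems 5.5 and 5.8 show that, for every $C>1$,

$$
\lim_{U\to\infty}\frac{\gamma^*(C,U)}{U^2}=\Gamma(C).
$$

The same leading coefficient suffices to compete with $m$ kernels whenever $\ln m=o(U)$.

## 6 COMPARISON OF GUARANTEES

We report no experiments. Table 1 compares worst-case bounds, with $L=L_T^U$ and $M=M_T$.

**Table 1. Mistakes and Total Support**

| Algorithm | Guarantee holds | Mistakes | Total support |
|---|---|---|---|
| Perceptron [5, 7] | surely | $2L+U^2$ | $M$ |
| Forgetron, Ahpatron [5, 11] | surely | $O(L+U^2)$ | a new SV at every mistake |
| SPA [12] | in expectation | $2L+rU^2$ | $T/r$ |
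| Algorithm 1, constant $r_i$ | surely | $2L+4rU^2$ | $M/r$ |
| Algorithm 1, linear $r_i$ | surely | $2L+8U^2+\frac12$ | $8U^2\ln\bigl(1+\frac M{8U^2}\bigr)$ |
| Lower bound | surely | $2L+A$ | at least $8U(U-2)\ln\frac{cT}{A+1}$ |

For a prescribed total support $B$, the additive term in the SPA bound is $U^2T/B$. Theorem 5.2(b) with $C=2$ and a suitable $a$ replaces it by

$$
\max\Bigl\{8U^2,\ \frac T{e^{B/(8U^2)}-1}\Bigr\}+\frac12 .
$$

This decays exponentially in $B$ until it reaches order $U^2$. Theorem 5.5 shows that the constant $8$ in the exponent is asymptotically optimal for deterministic learners.

For example, take $U=10$ and $T=10^6$. Algorithm 1 uses at most 5,706 SVs and has additive term 800.5. With the same bound on its expected support, the SPA guarantee has an additive term of about 17,500.

## 7 CONCLUSIONS

We determined how large the total support of an online kernel classifier must be when its guarantee has to hold on every stream. The SPA bound can be derandomized at a factor of exactly four. The minimax regret with total support $B$ is asymptotically $T\min\{1,2U/\sqrt B\}$, and a mistake ratio $C$ costs asymptotically $\Gamma(C)U^2\ln T$ support vectors.

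The constants are minimax over kernels, so a particular kernel such as the Gaussian may allow smaller ones. The lower bounds do not apply to expected performance on a stream fixed in advance. Algorithm 1 has small explicit constants but stores all its mistakes during training, while Algorithm 2 uses polylogarithmic memory but has a large offset. We do not know whether one algorithm can combine the optimal coefficient, polylogarithmic memory, and an offset of order $U^2$.
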